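# Exponential mixing of functional autoregressive models with arbitrary Urysohn kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear autoregression in $\mathbb R^n$ with nondegenerate Gaussian noise is exponentially mixing as soon as its regression function is measurable and obeys a growth bound. The available results for functional time series ask for much more: a regular transition operator, or one with values in the Cameron–Martin space of the noise. We show that Urysohn operators need neither. On a domain of dimension at least two, with any nondegenerate stationary Gaussian noise, every Borel kernel obeying the growth bound gives a unique stationary law, exponential convergence to it, and exponential $\beta$-mixing of every finite set of measurements. On an interval the same is true if the noise has regularity $H\le 1/2$. For $H>1/2$ it is true for kernels that are Hölder in the state variable with exponent above $1-1/(2H)$. This exponent is sharp: below it, we construct arbitrarily small kernels with two stationary laws. As an application, we obtain an oracle inequality and convergence rates for deep neural networks without assuming mixing.

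## 1. Introduction

Many data sets record one curve or one surface per time step, such as a daily load profile or a daily temperature map. A basic model for such functional time series (Bosq, 2000) is

$$X_{t+1}=\Psi_0(X_t)+\xi_t,\qquad t\ge0, \tag{1.1}$$

in $\mathcal H=L^2(D)$, where $D=[0,1]^d$ and the $\xi_t$ are i.i.d. For nonlinear $\Psi_0$ this is the nonlinear functional autoregressive (NFAR) model. Suzuki and Terada (2026) pointed out that learning the evolution of a physical field with a neural operator amounts to estimating $\Psi_0$. They focused on Urysohn operators

$$\Psi_0(x)(u)=\int_D\psi_0(u,v,x(v))\,dv, \tag{1.2}$$

whose kernel they fit with a deep neural network (DNN).

Guarantees for learning from one trajectory usually rest on mixing (Zhu and Politis, 2017; Kurisu, Fukami and Koike, 2025). In finite dimensions, with nondegenerate Gaussian noise, measurability and a growth bound suffice for exponential mixing; see Chen and Chen (2000). In a function space the transition laws are typically mutually singular, and existing results add one of two hypotheses.

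The first ties the operator to the noise. Suzuki and Terada (2026) prove exponential $\beta$-mixing when $\Psi_0=Q\circ m_0$, where $Q$ is the noise covariance operator. For the squared-exponential covariance of their experiments, this forces every output $\Psi_0(x)$ to be real analytic. Their learning theory concerns kernels of finite smoothness, for which mixing must in general be assumed.

The second is regularity of the dynamics. Contractions fall within the theory of Hörmann and Kokoszka (2010). Asymptotic coupling treats Lipschitz maps that contract all but finitely many directions (Kuksin and Shirikyan, 2001; Hairer, 2002; Mattingly, 2002). The abstract criteria of Kuksin, Nersesyan and Shirikyan (2020) and Gao and Kuksin (2026) require twice differentiable maps. Kulik and Scheutzow (2020) reach Hölder coefficients for delay equations. On the full state space these methods control continuous test functions, and Suzuki and Terada stress that learning theory also needs discontinuous ones.

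We show that for Urysohn operators both hypotheses can be dropped, because integration over the domain allows the noise to regularize the kernel. Our contributions are the following.

- For $d\ge2$ and nondegenerate stationary Gaussian noise, **every Borel kernel** with $|\psi_0(u,v,y)|\le c_1|y|+c_2$, $c_1<1$, gives an exponentially ergodic chain. Every finite set of point values or scores is exponentially $\beta$-mixing. These statements follow from a general criterion in terms of the dimension of $D$ in the metric of the noise (Theorems 3.1 and 3.2).
- For $d=1$ there is a phase transition. With noise of regularity $H>1/2$, the critical Hölder exponent of the kernel in its last variable is $1-1/(2H)$. Below it, even uniqueness of the stationary law can fail (Theorem 3.4).
- We prove an oracle inequality for classes of bounded Borel kernels and deduce rates for DNNs, with no assumption on mixing or on the range of $\Psi_0$.

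The coupling argument follows the weak Harris scheme of Hairer, Mattingly and Scheutzow (2011). The averaging estimate is a spatial version of those of Davie (2007) and Catellier and Gubinelli (2016) for differential equations, where the exponent $1-1/(2H)$ also occurs. The new steps are a splitting of an arbitrary kernel into a Cameron–Martin part and a mean-square contraction, and the construction that proves sharpness.

Section 2 sets up the model. Section 3 states the mixing results, Section 4 applies them to estimation, and Section 5 lists what remains open. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the norm of $\mathcal H$, $\|\cdot\|_\infty$ for the supremum norm and $|A|$ for Lebesgue measure. For a weight $w$, put $\|f\|_w^2=\int_Df^2w$. The constant $C$ may change from line to line.

A *kernel* is a Borel function $\phi:D\times D\times\mathbb R\to\mathbb R$ with $|\phi(u,v,y)|\le C(1+|y|)$. It defines a Borel map $\Psi_\phi$ on $\mathcal H$ as in (1.2). The function $\Psi_\phi(x)$ is bounded and is defined at every point of $D$. For $\alpha\in[0,1]$, set

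$$[\phi]_\alpha=\sup_{u,v\in D,\ a\in\mathbb R}\frac1{1+|a|}\Big\{|\phi(u,v,a)|+\sup_{0<\tau\le1}\tau^{-\alpha}\Big(\int_a^{a+1}|\phi(u,v,y+\tau)-\phi(u,v,y)|^2dy\Big)^{1/2}\Big\}.$$

Every kernel has $[\phi]_0<\infty$. If $\phi$ is uniformly $\alpha$-Hölder in $y$, then $[\phi]_\alpha<\infty$. This norm imposes no regularity in $u$ or $v$.

### 2.2. Nonlinear functional autoregressive model

We study (1.1) with $\Psi_0=\Psi_{\psi_0}$ and with $X_0$ independent of the noise. Let $P$ be the transition operator, $\xi$ a generic noise term and $\mu$ its law. Let $k$ be the covariance function, $Q$ the covariance operator, and $(\mathcal H_k,\|\cdot\|_k)$ the Cameron–Martin space.

**Assumption 1.** The field $\xi$ is centered Gaussian with continuous paths, and $\mathcal H_k$ is dense in $C(D)$.

Under this assumption $\sigma(v)=k(v,v)^{1/2}$ is continuous and positive. The correlation $\rho(v,v')$ satisfies $|\rho(v,v')|<1$ for $v\ne v'$.

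**Assumption 2.** There are $s>0$ and $C<\infty$ such that

$$\big|\{v'\in D:\ 1-|\rho(v,v')|\le\epsilon^2\}\big|\le C\epsilon^{s}\qquad\text{for all }v\in D,\ \epsilon>0 .$$

**Remark.** Assumption 1 says that $\mu$ has full support in $C(D)$, and this is what we mean by nondegenerate noise. The number $s$ is a lower bound for the dimension of $D$ in the canonical metric of the noise. If $1-|\rho(v,v')|\ge c|v-v'|^{2H}$, one may take $s=d/H$. Thus $s$ increases both with the dimension of the domain and with the roughness of the noise.

## 3. Main Results

### 3.1. The role of spatial averaging

A Borel kernel gives an operator that may be discontinuous. Nevertheless, when $s\ge2$, we prove in Lemma A.1 that

$$\mathbb E\|\Psi_\phi(h+\xi)-\Psi_\phi(h'+\xi)\|^2\le L^2\|h-h'\|^2$$

for uniformly bounded $h,h'$. The reason can be seen from the kernel $\omega^{-\alpha}\sin(\omega y)$. Differentiating it costs a factor $\omega$, while integrating it along the random field gains a factor $\omega^{-s/2}$. The two effects balance at $\alpha=1-s/2$.

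We then write $\psi_0$ as a finite-rank kernel with outputs in $\mathcal H_k$, plus a remainder that is small in measure. The first part can be cancelled by shifting the noise. The averaging estimate makes the second a mean-square contraction in a suitably weighted norm.

### 3.2. Exponential mixing

**Assumption 3.** There are $c_1\in(0,1)$ and $c_2>0$ with $|\psi_0(u,v,y)|\le c_1|y|+c_2$.

**Assumption 4.** Either $s\ge2$, in which case we set $\alpha=0$, or $s<2$ and $[\psi_0]_\alpha<\infty$ for some $\alpha\in(1-s/2,1]$.

For $s\ge2$, Assumption 4 places no restriction on the kernel. Let $\mathcal T$ be the class of functions

$$f(x)=\Gamma\big(x,\Psi_{\phi_1}(x),\dots,\Psi_{\phi_p}(x)\big),$$

where $p\ge0$, $\sum_i[\phi_i]_\alpha\le1$, and $\Gamma:\mathcal H^{p+1}\to[-1,1]$ is $1$-Lipschitz in each argument. This class contains all $1$-Lipschitz functions bounded by one. When $s\ge2$ it also contains, up to scaling, the squared losses of all bounded Urysohn predictors of a bounded Urysohn operator.

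**Theorem 3.1 (Exponential ergodicity).** *Under Assumptions 1–4, the chain (1.1) has a unique invariant law $\pi$, and $\int\|x\|\,\pi(dx)<\infty$. There are $C<\infty$ and $\gamma\in(0,1)$ such that*

$$\sup_{f\in\mathcal T}|P^tf(x)-\pi f|\le C\gamma^t(1+\|x\|),\qquad x\in\mathcal H,\ t\ge1 .$$

For quantities that can actually be recorded, convergence holds in total variation. Given finite signed Borel measures $\lambda_1,\dots,\lambda_m$ on $D$, put

$$\Pi f=\Big(\int f\,d\lambda_i\Big)_{i\le m},\qquad Y_t=\Pi X_t\quad(t\ge1).$$

Values on a grid, local averages and principal component scores are all of this form. Let $\beta_Y(j)$ be the $\beta$-mixing coefficients of $\{Y_t\}$, which need not be a Markov chain.

**Theorem 3.2 (Exponential $\beta$-mixing).** *Under Assumptions 1–4, there is $\gamma\in(0,1)$ such that, for every $\Pi$ and some $C_\Pi<\infty$,*

$$\big\|\mathrm{Law}_x(Y_j,Y_{j+1},\dots)-\mathrm{Law}_\pi(Y_j,Y_{j+1},\dots)\big\|_{\rm TV}\le C_\Pi\gamma^j(1+\|x\|)$$

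*for all $x\in\mathcal H$ and $j\ge1$. If $X_0\sim\pi$, then $\beta_Y(j)\le C_\Pi\gamma^j$.*

**Corollary 3.3 (Stationary noise).** *Let $\xi$ be the restriction to $D$ of a centered stationary Gaussian field on $\mathbb R^d$ with continuous paths. Suppose that Assumption 1 holds, as it does whenever the field has a nonzero spectral density. Then the conclusions of Theorems 3.1 and 3.2 hold for every Borel kernel satisfying Assumption 3, in each of the following cases:*

1. *$d\ge2$;*
2. *$d=1$, and $1-\rho(v,v')\ge c|v-v'|$ near the diagonal;*
3. *$d=1$, $1-\rho(v,v')\ge c|v-v'|^{2H}$ near the diagonal with $H\in(1/2,1]$, and $[\psi_0]_\alpha<\infty$ for some $\alpha>1-1/(2H)$.*

**Remark.** The random walk kernel $\psi_0=y$ shows that $c_1=1$ cannot be allowed. Nor can Theorem 3.2 hold for $\{X_t\}$ itself. Take balls $B_j\subset D$ whose doubles are disjoint, and functions $|f_j|\le1$ with dense span in $\mathcal H$. Let $\psi_0(u,v,y)=\frac12y\sum_j\mathbf 1_{B_j}(u)f_j(v)$. Since $\xi_t$ is continuous, the jump of $X_{t+1}$ across $\partial B_j$ equals $\frac12\langle f_j,X_t\rangle$. Hence $X_t$ is a measurable function of $X_{t+1}$, and the stationary chain is not strongly mixing.

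**Example.** The functional threshold model has kernel

$$\psi_0(u,v,y)=a_1(u,v)\,y\,\mathbf 1_{\{y\le\theta(u,v)\}}+a_2(u,v)\,y\,\mathbf 1_{\{y>\theta(u,v)\}},$$

where $a_1,a_2,\theta$ are Borel and $\|a_i\|_\infty<1$. It satisfies $[\psi_0]_{1/2}<\infty$, so both theorems apply whenever $s>1$.

### 3.3. Sharpness of the threshold

**Theorem 3.4 (Coexistence of stationary laws).** *Let $d=1$. Suppose that Assumption 1 holds and that $\mathbb E|\xi(v)-\xi(v')|^2\le C|v-v'|^{2H}$ for some $H\in(1/2,1]$. Let $0\le\alpha<1-1/(2H)$ and $\epsilon>0$. Then there is a kernel $\psi_0$, jointly Hölder continuous of some positive order, with*

$$|\psi_0|\le\epsilon,\qquad|\psi_0(u,v,y)-\psi_0(u,v,y')|\le\epsilon|y-y'|^\alpha,$$

*for which (1.1) has at least two invariant laws.*

Consider nondegenerate stationary noise with $1-\rho(v,v')\asymp|v-v'|^{2H}$ near the diagonal. Corollary 3.3 and Theorem 3.4 show that **every bounded Borel kernel has a unique invariant law if and only if $d\ge2H$**. For the squared-exponential covariance, all such kernels are exponentially mixing on the square. On the interval, uniqueness can fail at every Hölder exponent below $1/2$.

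## 4. Applications of exponential mixing

In this section Assumptions 1 and 2 hold with $s\ge2$, the kernel satisfies $|\psi_0|\le F$ for some $F\ge1$, and we observe a stationary trajectory $X_1,\dots,X_{T+1}$ with $T\ge3$.

### 4.1. An oracle inequality for Borel kernels

Fix $M\in(0,\infty]$. To allow predictors that are accurate only for input values in $[-M,M]$, we use the weight

$$\chi(x)=\big(1-T\,|\{v:|x(v)|>M\}|\big)_+ .$$

Define the empirical loss and the risk by

$$\hat\ell_T(\phi)=\frac1T\sum_{t=1}^T\chi(X_t)\|X_{t+1}-\Psi_\phi(X_t)\|^2,\qquad R(\phi)=\int\chi\,\|\Psi_\phi-\Psi_0\|^2\,d\pi .$$

For $M=\infty$ these are the ordinary least squares loss and prediction risk. For $M<\infty$ we have $\chi=1$ on $\{\|x\|_\infty\le M\}$, so $R$ dominates the truncated generalization error of Suzuki and Terada (2026).

**Theorem 4.1 (Oracle inequality).** *Let $\mathcal G$ be a class of Borel kernels bounded by $F$ and totally bounded in the supremum norm. Let $\mathcal N\ge3$ bound its covering number at radius $1/T$. For a $\mathcal G$-valued estimator $\hat\psi$, put $\Delta_T=\mathbb E[\hat\ell_T(\hat\psi)-\inf_{\mathcal G}\hat\ell_T]$. Then*

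$$\mathbb ER(\hat\psi)\le4\Big(\Delta_T+\inf_{\phi\in\mathcal G}R(\phi)\Big)+CF^2\frac{\log\mathcal N\,\log T}{T},$$

*where $C$ depends only on $\psi_0$ and $\mu$.*

### 4.2. Rates for deep neural networks

Let $M<\infty$. Suppose that on $D\times D\times[-M,M]$ the kernel $\psi_0$ belongs to a composition class of Schmidt-Hieber (2020), with radius at most $F$. Thus it equals $g_q\circ\dots\circ g_0$, where each component of $g_i$ is $\beta_i$-Hölder and depends on $t_i$ variables. Set

$$\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad\varphi_T=\max_{0\le i\le q}T^{-2\beta_i^*/(2\beta_i^*+t_i)} .$$

Let $\mathcal G$ consist of the ReLU networks with parameters in $[-1,1]$, output bounded by $F$, depth of order $\log T$, width of order $T\varphi_T$, and of order $T\varphi_T\log T$ nonzero parameters. Each network is set to zero for $|y|>M$. With sufficiently large constants in these orders, the proof of Theorem 1 and Lemma 5 of Schmidt-Hieber (2020) give

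$$\inf_{\phi\in\mathcal G}\ \sup_{D\times D\times[-M,M]}|\phi-\psi_0|^2\le C\varphi_T,\qquad\log\mathcal N\le CT\varphi_T(\log T)^3. \tag{4.1}$$

**Corollary 4.2.** *A minimizer $\hat\psi$ of $\hat\ell_T$ over this class satisfies $\mathbb ER(\hat\psi)\le C\varphi_T(\log T)^4$.*

When all $\beta_l\ge1$, this is the rate that Suzuki and Terada (2026) obtain by assuming exponential $\beta$-mixing of $\{X_t\}$.

## 5. Conclusion

For Urysohn models on domains of dimension at least two with nondegenerate stationary Gaussian noise, the finite-dimensional principle survives: measurability and a growth bound give exponential mixing of everything that is measured. For curves, the principle holds exactly down to Brownian roughness in the power-law scale. Smoother noise requires regularity of the kernel, and we have identified the critical exponent.

We have not decided the case $\alpha=1-1/(2H)$ for $H\in(1/2,1]$. The kernels of Theorem 3.4 are rough in $(u,v)$, and the threshold under prescribed smoothness in these variables is open. Our constants depend on the individual kernel, and the proof uses Gaussianity both for averaging and for coupling.

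## Appendix A. Proofs of the results in Section 3.2

### A.1. Averaging and splitting

Put $\alpha_0=(1-s/2)_+$. Let $Z$ be standard normal with density $\mathsf n$, and let $\mathsf H_n$ be the orthonormal Hermite polynomials. For a kernel $\phi$, define

$$\hat\phi_n(u,v,a)=\mathbb E[\phi(u,v,a+\sigma(v)Z)\mathsf H_n(Z)],\qquad M_\phi(u,v)=\sup_{a\in\mathbb R}\frac{\sum_{n\ge0}(n+1)^{\alpha_0}\hat\phi_n(u,v,a)^2}{(1+|a|)^4}.$$

**Lemma A.1 (Averaging).**

*(i) There is $C_0$, depending only on $\mu$, such that for all Borel $h,h'$ bounded by $b$ and all $u\in D$,*

$$\mathbb E|\Psi_\phi(h+\xi)(u)-\Psi_\phi(h'+\xi)(u)|^2\le C_0(1+b)^4\int_DM_\phi(u,v)|h(v)-h'(v)|^2dv, \tag{A.1}$$

$$\mathbb E\|\Psi_\phi(h+\xi)\|^2\le(1+b)^4\iint M_\phi. \tag{A.2}$$

*(ii) $M_\phi\le C[\phi]_\alpha^2$.*

*(iii) If $\sup_N[\phi_N]_\alpha<\infty$ and $\phi_N\to0$ in $L^1_{\rm loc}(D\times D\times\mathbb R)$, then $\iint M_{\phi_N}\to0$.*

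*Proof.* (i) Inequality (A.2) follows from Jensen's inequality and Parseval's identity. For (A.1), Assumption 2 and the bound $|\rho|^n\le e^{-n(1-|\rho|)}$ give

$$\kappa_n:=\sup_v\int_D|\rho(v,v')|^ndv'\le C(n+1)^{-s/2}.$$

Fix $u$ and omit it from the notation. We have $(\mathsf H_n\mathsf n)'=-\sqrt{n+1}\,\mathsf H_{n+1}\mathsf n$. Differentiating the Gaussian factor in the integral defining $\hat\phi_n$ therefore yields

$$\partial_a\hat\phi_n(v,a)=\sigma(v)^{-1}\sqrt{n+1}\,\hat\phi_{n+1}(v,a).$$

This uses no regularity of $\phi$. Let $g=h'-h$. As a function of $\xi(v)/\sigma(v)$, the difference $\phi(v,h'(v)+\xi(v))-\phi(v,h(v)+\xi(v))$ has Hermite coefficients

$$b_n(v)=\frac{g(v)}{\sigma(v)}\sqrt{n+1}\int_0^1\hat\phi_{n+1}(v,h(v)+\tau g(v))\,d\tau .$$

Standard normals with correlation $\rho$ satisfy $\mathbb E[\mathsf H_n(Z)\mathsf H_l(Z')]=\rho^n\mathbf 1_{\{n=l\}}$. Hence the left side of (A.1) equals

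$$\sum_n\iint b_n(v)b_n(v')\rho(v,v')^n\,dv\,dv'\le\sum_n\kappa_n\int b_n^2 .$$

By Jensen's inequality the last sum is at most

$$C\int_D g(v)^2\int_0^1\sum_n(n+1)^{1-s/2}\hat\phi_{n+1}(v,h(v)+\tau g(v))^2\,d\tau\,dv .$$

Since $|h+\tau g|\le b$ and $1-s/2\le\alpha_0$, this proves (A.1).

(ii) Let $[\phi]_\alpha\le1$ and write $f=\phi(u,v,\cdot)$, $\sigma=\sigma(v)$. Parseval's identity gives $\sum_n\hat\phi_n^2\le C(1+|a|)^2$, which settles the case $s\ge2$.

Suppose $s<2$. For $K\ge2$, take standard normals $Z,Z'$ with correlation $1-1/K$. Then

$$\sum_{n\ge K}\hat\phi_n^2\le2\sum_n\big(1-(1-1/K)^n\big)\hat\phi_n^2=\mathbb E|f(a+\sigma Z)-f(a+\sigma Z')|^2 .$$

The midpoint $(Z+Z')/2$ has variance in $[3/4,1]$ and is independent of $\tau=\sigma(Z-Z')$. Conditionally on $\tau$, the last expectation is at most $C(1+|a|)^2(|\tau|^{2\alpha}+\tau^2)$. For $|\tau|\le1$ this follows by summing the defining bound of $[\phi]_\alpha$ over unit intervals with Gaussian weights. For $|\tau|>1$ it follows from linear growth.

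As $\tau$ has variance $2\sigma^2/K$, the tail sum is at most $C(1+|a|)^2K^{-\alpha}$. Summing over dyadic blocks and using $\alpha>\alpha_0$, we obtain

$$\sum_{n\ge K}(n+1)^{\alpha_0}\hat\phi_n^2\le C(1+|a|)^2K^{\alpha_0-\alpha}. \tag{A.3}$$

This proves (ii).

(iii) By the bounds just proved, the supremum over $|a|>R$ in $M_{\phi_N}$ is at most $CR^{-2}$. For $|a|\le R$, the density of $a+\sigma(v)Z$ is at most $C_Re^{-|y|}$. Thus

$$M_{\phi_N}(u,v)\le CR^{-2}+C_RK^{\alpha_0}\int\phi_N(u,v,y)^2e^{-|y|}dy+CK^{\alpha_0-\alpha}\mathbf 1_{\{s<2\}} .$$

Integrate over $(u,v)$. The middle term tends to zero as $N\to\infty$, because $|\phi_N|\le C(1+|y|)$. Then let $K,R\to\infty$. ∎

From now on, for $x,x'\in\mathcal H$ we write $z=\max(\|x\|,\|x'\|)$. Assumption 3 gives $\|\Psi_0(x)\|_\infty\le c_1\|x\|+c_2$.

**Lemma A.2 (Splitting).** *Fix $\Pi$, allowing $m=0$. There are decompositions $\Psi_0=\Psi_N^\sharp+\Psi_N^\flat$, $N\ge1$, with the following properties.*

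*(a) The map $\Psi_N^\sharp$ takes values in a finite-dimensional subspace of $\mathcal H_k$, and $\Pi\Psi_N^\flat=0$. Moreover,*

$$\|\Psi_N^\sharp x\|_\infty+\|\Psi_N^\flat x'\|_\infty\le C_1(1+z),$$

*with $C_1$ independent of $N$.*

*(b) For each $b$, $\mathbb E\|\Psi_N^\flat(h+\xi)\|^2\to0$ uniformly over $\|h\|_\infty\le b$.*

*(c) For each $\eta>0$ there are $N$ and a bounded Borel weight $w\ge1$ such that the pseudometric*

$$r(x,x')=\|\Psi_N^\sharp x-\Psi_N^\sharp x'\|_k+\|\Psi_N^\flat x-\Psi_N^\flat x'\|_w$$

*satisfies, for all $b$ and all $h,h'$ bounded by $b$,*

$$\big(\mathbb E\,r(h+\xi,h'+\xi)^2\big)^{1/2}\le\eta(1+b)^2\|h-h'\|_w. \tag{A.4}$$

*Proof.* We may assume that the $\lambda_i$ are linearly independent. By Assumption 1, $\Pi:\mathcal H_k\to\mathbb R^m$ is then onto. Let $J$ be a linear right inverse, and let $\lambda$ be the sum of Lebesgue measure and the measures $|\lambda_i|$.

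Choose a finite continuous partition of unity $\{\zeta_j\}$ on $D$, consisting of nonzero functions with supports of diameter at most $1/N$. Choose $e_j\in\mathcal H_k$ with $\sum_j\|e_j-\zeta_j\|_\infty\le1/N$. For bounded Borel $f$, set

$$A_Nf=\sum_je_j\frac{\int\zeta_jf\,d\lambda}{\int\zeta_j\,d\lambda},\qquad B_N=(I-J\Pi)(I-A_N).$$

With $\zeta_j$ in place of $e_j$, the operator $A_N$ would be a contraction of $L^1(\lambda)$ that converges to the identity on continuous functions. Hence $A_Nf\to f$ in $L^1(\lambda)$, and $B_Nf\to0$ in $L^1(D)$, for every bounded Borel $f$. Also, $B_Nf(u)$ is the integral of $f$ against a signed measure whose total variation is bounded uniformly in $u$ and $N$.

Define $\Psi_N^\flat=B_N\Psi_0$ and $\Psi_N^\sharp=(I-B_N)\Psi_0$. Since $\Pi B_N=0$ and $I-B_N=A_N+J\Pi(I-A_N)$, part (a) holds.

The operator $\Psi_N^\flat$ has kernel $\psi_N(\cdot,v,y)=B_N\psi_0(\cdot,v,y)$. Minkowski's inequality gives $\sup_N[\psi_N]_\alpha<\infty$, and dominated convergence gives $\psi_N\to0$ in $L^1_{\rm loc}$. Part (b) follows from (A.2) and Lemma A.1(iii).

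For (c), let $\theta=\eta^2/4$. By Lemma A.1, the functions $W=C_0M_{\psi_N}$ are bounded by a constant $K$ independent of $N$, and we may fix $N$ with $K\iint W\le\theta^2$. Put

$$\bar W(v)=\int_DW(u,v)\,du,\qquad w=L(\theta+\bar W),$$

with $L\ge1/\theta$ to be chosen. Then

$$\int_Dw(u)W(u,v)\,du\le L\Big(\theta\bar W(v)+K\iint W\Big)\le\theta w(v).$$

Multiplying (A.1) by $w(u)$ and integrating gives

$$\mathbb E\|\Psi_N^\flat(h+\xi)-\Psi_N^\flat(h'+\xi)\|_w^2\le\theta(1+b)^4\|h-h'\|_w^2 .$$

The finitely many coordinates of $\Psi_N^\sharp x$ are integrals of $\Psi_0(x)$ against fixed finite measures. So (A.1), applied to $\psi_0$, gives

$$\mathbb E\|\Psi_N^\sharp(h+\xi)-\Psi_N^\sharp(h'+\xi)\|_k^2\le C_N(1+b)^4\|h-h'\|^2\le\frac{C_N}{L\theta}(1+b)^4\|h-h'\|_w^2 .$$

Taking also $L\ge C_N/\theta^2$ proves (A.4). ∎

### A.2. Coupling

For $\Delta\in\mathcal H_k$, the Cameron–Martin theorem states that the law of $\xi-\Delta$ has density $\exp(-\hat\Delta-\|\Delta\|_k^2/2)$ with respect to $\mu$, where $\hat\Delta(\xi)\sim N(0,\|\Delta\|_k^2)$. Draw $\xi$, and declare *success* with probability $1\wedge\exp(-\hat\Delta(\xi)-\|\Delta\|_k^2/2)$. On success set $\xi'=\xi+\Delta$. The resulting subprobability law of $\xi'$ is dominated by $\mu$, so on failure we can draw $\xi'$ in such a way that $\xi'\sim\mu$.

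The failure probability is the total variation distance between the two Gaussian laws. This fact and Chebyshev's inequality for $\hat\Delta$ give

$$\mathbb P(\text{failure})\le\|\Delta\|_k,\qquad\mathbb P(\text{success},\ \xi\in A)\ge\tfrac14e^{-2\|\Delta\|_k-\|\Delta\|_k^2/2}\quad\text{if }\mu(A)\ge\tfrac12. \tag{A.5}$$

Given $x,x'$, use this construction with $\Delta=\Psi_N^\sharp x-\Psi_N^\sharp x'$, and set $X_1=\Psi_0x+\xi$ and $X_1'=\Psi_0x'+\xi'$. This defines a measurable coupling kernel $\mathsf K_N$. On success,

$$X_1=h+\xi,\quad X_1'=h'+\xi,\qquad h=\Psi_0x,\quad h'=\Psi_N^\sharp x+\Psi_N^\flat x'. \tag{A.6}$$

Here $h$ and $h'$ are deterministic and bounded by $C_1(1+z)$, and $h-h'=\Psi_N^\flat x-\Psi_N^\flat x'$. In particular, $\Pi X_1=\Pi X_1'$ on success.

Let $V(x)=e^{\|x\|}$ and $\bar V(x,x')=V(x)+V(x')$. By Assumption 3 and Fernique's theorem, every coupling of one step satisfies

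$$\big(\mathbb E\,\bar V(X_1,X_1')^2\big)^{1/2}\le C_2e^{c_1z}. \tag{A.7}$$

Since $c_1<1$, we can choose $\eta>0$ with

$$\eta\,C_2\big(1+C_1(1+z)\big)^2e^{c_1z}\le\tfrac14e^z\qquad\text{for all }z\ge0 .$$

Take $N,w,r$ from Lemma A.2(c) for this $\eta$, and set

$$\delta_0=2r\bar V,\qquad\delta=1\wedge\delta_0 .$$

**Lemma A.3.** *If $\delta(x,x')<1$, then under $\mathsf K_N$,*

$$\mathbb E[\delta(X_1,X_1');\ \text{success}]+\mathbb P(\text{failure})\le\tfrac12\delta(x,x').$$

*In particular, $\mathsf K_N\delta\le\delta$ everywhere.*

*Proof.* By (A.4), (A.6), (A.7) and the Cauchy–Schwarz inequality, the first term is at most $\frac12r(x,x')e^z\le\frac14\delta_0(x,x')$. By (A.5), the second is at most $r(x,x')\le\frac14\delta_0(x,x')$. ∎

**Lemma A.4.** *For every $R$ there are $p>0$ and a measurable coupling of two steps such that $\mathbb E\,\delta(X_2,X_2')\le1-p$ whenever $\|x\|,\|x'\|\le R$.*

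*Proof.* Use the same noise in the first step, and call the resulting pair $(y,y')$. Choose $R_1$, depending only on $R$ and the model, so that each of $\|y\|,\|y'\|$ exceeds $R_1$ with probability at most $1/8$. By Lemma A.2(b), for each $\epsilon>0$ there is $N'$ such that, with probability at least $1/2$,

$$\|y\|,\|y'\|\le R_1,\qquad\|\Psi_{N'}^\flat y\|,\|\Psi_{N'}^\flat y'\|\le\epsilon .$$

In the second step use $\mathsf K_{N'}$. On the event above, the functions $h,h'$ of (A.6) are bounded by $C_1(1+R_1)$, and $\|h-h'\|\le2\epsilon$. By (A.4),

$$\mathbb E\,\delta_0(h+\xi,h'+\xi)\le C\epsilon,$$

with $C$ independent of $N'$. Fix $\epsilon$ with $C\epsilon\le1/4$, and then fix $N'$. The set $A=\{\xi:\delta(h+\xi,h'+\xi)\le1/2\}$ has $\mu(A)\ge1/2$. The shift $\Delta$ is bounded in $\mathcal H_k$ in terms of $N'$ and $R_1$. So (A.5) bounds $\mathbb P(\delta(X_2,X_2')\le1/2)$ below, uniformly in $x,x'$. ∎

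Let $\mathcal L$ be the class of Borel functions $F:\mathcal H\to\mathbb R$ with

$$|F(x)-F(x')|\le1\wedge\big(\bar V(x,x')\,\|\Psi_0x-\Psi_0x'\|\big).$$

**Lemma A.5.** *There are $C$ and $\gamma\in(0,1)$ such that, for all $F\in\mathcal L$ and $t\ge0$,*

$$|P^tF(x)-P^tF(x')|\le C\gamma^t(1+\|x\|+\|x'\|).$$

*Proof.* We use the constructions above with $m=0$. Since $w\ge1$ and $\|\cdot\|\le C\|\cdot\|_k$, every $F\in\mathcal L$ satisfies $|F(x)-F(x')|\le C\delta(x,x')$.

By (A.7), $P^2V\le V/2+K$ for some $K\ge1$. Define a two-step coupling $\mathsf L$ as follows. On $\{\delta=1,\ \bar V\le8K\}$ use Lemma A.4 with $R=\log(8K)$, and elsewhere use $\mathsf K_N^2$. Then $\mathsf L\delta\le\delta$ and $\mathsf L\bar V\le\bar V/2+2K$ everywhere. On $\{\bar V\le8K\}$ we also have $\mathsf L\delta\le\kappa\delta$, where $\kappa=\max(1/2,1-p)$.

Choose $\theta>0$ with $\kappa(1+2\theta K)<1$, and put $\tilde\delta=\{\delta(1+\theta\bar V)\}^{1/2}\ge\delta$. By the Cauchy–Schwarz inequality,

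$$(\mathsf L\tilde\delta)^2\le\begin{cases}\kappa(1+2\theta K)\,\tilde\delta^2,&\bar V\le8K,\\[2pt]\dfrac{1+6\theta K}{1+8\theta K}\,\tilde\delta^2,&\bar V>8K.\end{cases}$$

Iterating, with one final step of $\mathsf K_N$ when $t$ is odd, we get $\gamma_0<1$ with

$$|P^tF(x)-P^tF(x')|\le C\gamma_0^t\,\bar V(x,x').$$

It remains to improve the dependence on $x,x'$. Iterating Assumption 3 and using $\mathbb Ee^{c_1^i\|\xi\|}\le(\mathbb Ee^{\|\xi\|})^{c_1^i}$ gives $P^nV(x)\le C\exp(c_1^n\|x\|)$. Run both chains for $n=\lfloor t/2\rfloor$ steps before applying the last display. This gives the bound $C\gamma_0^{t/2}\exp(c_1^nz)$. Use it when $c_1^nz\le1$, and otherwise use the trivial bound $1\le c_1^nz$. ∎

### A.3. Proofs of the main statements

*Proof of Theorem 3.1.* Start the chain at $0$ and put $h_t=\Psi_0(X_t)$. If $f$ is $1$-Lipschitz and $|f|\le1$, then $\frac12f\circ\Psi_0\in\mathcal L$. Apply Lemma A.5 with $x=0$ and integrate $x'$ against $P(0,\cdot)$ to get

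$$|\mathbb Ef(h_{t+1})-\mathbb Ef(h_t)|\le C\gamma^t .$$

The laws of $h_t$ are thus Cauchy in the bounded Lipschitz metric, and converge weakly to some $\pi_0$. Hence $P^t(0,\cdot)$ converges weakly to $\pi=\pi_0*\mu$. Since $\sup_t\mathbb E\|X_t\|<\infty$, the law $\pi$ has a finite first moment.

The chain need not be Feller, so invariance requires an argument. The sets $K_b=\{h\in\mathcal H:|h|\le b\text{ a.e.}\}$ are closed, and $\mathbb P(h_t\notin K_b)\le C/b$. Therefore $\pi_0(K_b^c)\le C/b$ as well.

For bounded Lipschitz $f$, the bounded function $\Phi(h)=\mathbb E\,Pf(h+\xi)$ is Lipschitz on each $K_b$, by (A.1). Extend its restriction to $K_b$ to a Lipschitz function on $\mathcal H$ with the same supremum bound. Letting $t\to\infty$ and then $b\to\infty$ shows that $\mathbb E\Phi(h_t)\to\pi_0\Phi$. This says that $P^{t+2}f(0)\to\pi Pf$. Hence $\pi Pf=\pi f$, and $\pi$ is invariant.

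Integrating Lemma A.5 against $\pi(dx')$ now gives

$$|P^tF(x)-\pi F|\le C\gamma^t(1+\|x\|),\qquad F\in\mathcal L. \tag{A.8}$$

For $f\in\mathcal T$, Lemma A.1 gives

$$|Pf(x)-Pf(x')|\le\mathbb E|f(\Psi_0x+\xi)-f(\Psi_0x'+\xi)|\le C(1+z)^2\|\Psi_0x-\Psi_0x'\|.$$

So $Pf/C\in\mathcal L$ for a constant $C$ independent of $f$, and (A.8) yields the stated bound. Convergence from every starting point implies that $\pi$ is the only invariant law. ∎

*Proof of Theorem 3.2.* Let $\delta$ be the function constructed for the given $\Pi$. For Borel $G:(\mathbb R^m)^n\to[0,1]$, put $F_G(x)=\mathbb E_xG(Y_1,\dots,Y_n)$. We claim that

$$|F_G(x)-F_G(x')|\le\delta(x,x').$$

The claim is trivial if $n=0$ or $\delta(x,x')=1$. Otherwise, write $F_G(x)=\mathbb E_xF_{G(Y_1,\cdot)}(X_1)$ and couple the first step by $\mathsf K_N$. On success the two values of $Y_1$ agree. Induction on $n$ and Lemma A.3 then prove the claim.

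By the claim, (A.4) and (A.7),

$$|PF_G(x)-PF_G(x')|\le\mathbb E\,\delta(\Psi_0x+\xi,\Psi_0x'+\xi)\le C_\Pi e^z\|\Psi_0x-\Psi_0x'\|.$$

Thus $PF_G/C_\Pi\in\mathcal L$, uniformly in $n$ and $G$. For $j\ge2$ we have $\mathbb E_xG(Y_j,\dots,Y_{j+n-1})=P^{j-2}(PF_G)(x)$. So (A.8) gives the total variation bound, with a rate $\gamma$ that does not depend on $\Pi$. The bound on $\beta_Y$ follows by conditioning on the whole past of the chain, using the Markov property, and integrating against $\pi$. ∎

*Proof of Corollary 3.3.* Let $\nu$ be the spectral measure. Suppose first that it has a nonzero density. If a signed measure $\lambda$ on $D$ annihilates $\mathcal H_k$, then $\int|\hat\lambda|^2d\nu=0$. The real analytic function $\hat\lambda$ therefore vanishes on a set of positive measure, so $\lambda=0$. This proves Assumption 1.

Now suppose only Assumption 1. Then $|\rho|<1$ off the diagonal, so $\nu$ is not carried by a hyperplane through the origin. For large $R$ and small $|v-v'|$,

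$$1-\rho(v,v')\ge c\int_{|\zeta|\le R}\langle v-v',\zeta\rangle^2\,\nu(d\zeta)\ge c'|v-v'|^2 .$$

Away from the diagonal, $1-|\rho|$ is bounded below by compactness. So Assumption 2 holds with $s=d$. In cases 2 and 3 it holds with $s=2$ and $s=1/H$, respectively. Assumption 4 is therefore satisfied in all three cases. ∎

## Appendix B. Proof of the result in Section 3.3

We build a cascade of intervals $I_j$, each carrying a fast oscillation. At every time step the kernel reads the amplitude on $I_j$ and writes an amplitude on $I_{j-1}$. Very small amplitudes remain very small, and larger ones remain large. Information thus enters from arbitrarily fine scales, somewhat as in the example of Tsirelson (1975).

**Step 1 (The kernel).** Choose $\alpha'>\alpha$, $H_0\in(1/2,H)$ and $q>1$ with

$$\alpha'+\frac1{2H_0}<\frac1q .$$

Put $A=q/(q-1)$ and $\omega_j=\omega^{q^j}$ for $j\ge1$, where $\omega$ will be taken large. Let $\ell_j$ and $p_j$ be the largest powers of $1/2$ not exceeding $\omega_j^{-1/H_0}$ and $\omega_j^{-A/H_0}$, respectively. Then $p_j\le\ell_j\le2^{-j}$. Divide $I_j=[2^{-j},2^{1-j}]$ into $n_j=2^{-j}/\ell_j$ cells of length $\ell_j$.

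Fix Lipschitz functions $S,S^*:\mathbb R\to[-1,1]$ that change sign under translation by $1/2$. We require $S(0)=0$ and $S=1$ on $[1/8,3/8]$. On $[0,1/2]$, let $S^*$ be the tent of height one over $[1/8,3/8]$. Thus $S=\operatorname{sign}S^*$ wherever $S^*\ne0$, and $\int_0^1(S^*)_+=1/8$.

Let $\Lambda(y)=(1-|y|)_+$, and let $\varepsilon_{j,c,n}\in\{\pm1\}$ be indexed by $j\ge2$, the cells $c$ of $I_j$, and $n\in\mathbb Z$. Set $e_j(u)=S(u/p_j)\mathbf 1_{I_j}(u)$ and

$$\phi_j(v,y)=\omega_j^{-\alpha'}S^*(v/p_j)\sum_{n\in\mathbb Z}\varepsilon_{j,c,n}\Lambda(\omega_jy-n)\qquad(v\in c),$$

with $\phi_j=0$ for $v\notin I_j$. Define

$$\psi_0(u,v,y)=\sum_{j\ge2}e_{j-1}(u)\phi_j(v,y).$$

For each $v$, at most one term is nonzero. The $j$th term is bounded by $\omega_j^{-\alpha'}$ and is $2\omega_j^{1-\alpha'}$-Lipschitz in $y$. Its $\alpha$-Hölder constant in $y$ is therefore at most $2\omega_j^{\alpha-\alpha'}$. So the two bounds in the theorem hold for large $\omega$.

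Since $S^*(v/p_j)$ vanishes at the endpoints of cells, the $j$th term is jointly Lipschitz with constant $C\omega_j^{A/H_0}$. By interpolation, the series converges in a Hölder norm of small positive order.

**Step 2 (The amplitude chain).** Put

$$F_j(a,\xi)=\int_{I_j}\phi_j(v,ae_j(v)+\xi(v))\,dv .$$

Then $\Psi_0(\sum_ja_je_j+\xi)=\sum_{j\ge2}F_j(a_j,\xi)e_{j-1}$. The recursion

$$a_{j-1}(t+1)=F_j(a_j(t),\xi_t),\qquad j\ge2,$$

defines a Feller chain on the compact space $[-1,1]^{\mathbb N}$. If $a$ has an invariant law of this chain and is independent of $\xi$, then the law of $\sum_ja_je_j+\xi$ is invariant for (1.1). Applying $\Psi_0$ recovers the law of $a$. It therefore suffices to find two invariant laws for the amplitude chain.

Call $a$ *low* at level $j$ if $|a|\le\omega_j^{-A}$, and *high* if $|a|\ge2/\omega_j$. These conditions define disjoint closed sets. Let

$$E_j=\big\{|\xi(v)-\xi(v')|\le|v-v'|^{H_0}\text{ whenever }|v-v'|\le\ell_j\big\}.$$

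By Kolmogorov's criterion, $\xi$ has an integrable Hölder norm of order $(H+H_0)/2$. Hence $\mathbb P(E_j^c)\le C\ell_j^{(H-H_0)/2}$, and $\sum_j\mathbb P(E_j^c)\le1/8$ for large $\omega$.

**Step 3 (Low amplitudes stay low).** Let $a$ be low at level $j$ and let $\xi\in E_j$. Pair each $v$ in the first half of a period with $v+p_j/2$. The two points lie in the same cell, and $S^*$ has opposite values at them. For every choice of signs and large $\omega$,

$$|F_j(a,\xi)|\le2\omega_j^{1-\alpha'}\big(2|a|+p_j^{H_0}\big)\le6\omega_j^{1-\alpha'-A}\le\omega_j^{1-A}=\omega_{j-1}^{-A}.$$

So the output is low at level $j-1$.

**Step 4 (High amplitudes stay high).** Now take the signs to be independent and uniform, and independent of the noise. Fix $a$ high at level $j$ and $\xi\in E_j$. On each cell $c$, the oscillation of $\omega_j\xi$ is at most one.

On the part of $c$ where $S^*>0$, the argument of the tents is $\omega_j(\xi+a)$, and at most three indices $n$ contribute. On the part where $S^*<0$ the argument is $\omega_j(\xi-a)$. Since $2\omega_j|a|\ge4$, the two parts involve disjoint sets of indices. As $\sum_n\Lambda(\cdot-n)=1$, some sign $\varepsilon_{j,c,n}$ has coefficient at least

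$$m_j=\omega_j^{-\alpha'}\ell_j/24$$

in $F_j(a,\xi)$. There is one such sign for each of the $n_j$ cells.

We use the inequality of Erdős (1945): a sum of $n$ independent uniform signs, with coefficients of modulus at least $m$, lies in any given open interval of length $2m$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Conditioning on the remaining signs, we obtain

$$\mathbb P_\varepsilon\Big(|F_j(a,\xi)|<\frac2{\omega_{j-1}}\Big)\le\frac C{\sqrt{n_j}}\Big(1+\frac1{m_j\omega_{j-1}}\Big)\le C2^{j/2}\Big(\omega_j^{-1/(2H_0)}+\omega_j^{\alpha'+1/(2H_0)-1/q}\Big).$$

Both exponents are negative. For large $\omega$, these bounds sum over $j$ to at most $1/8$.

**Step 5 (Conclusion).** The amplitude $a_1(t)$ is obtained from $a_{t+1}(0)$ by applying $F_{t+1},F_t,\dots,F_2$ in turn. Each application uses a fresh noise term and a fresh family of signs.

If all $a_j(0)=0$, Step 3 shows that $a_1(t)$ is low with probability at least $7/8$, for every $t$ and every choice of signs.

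If all $a_j(0)=1$, Step 4 shows that $a_1(t)$ is high with probability at least $3/4$ under the joint law of signs and noise. By the reverse Fatou lemma, there is a deterministic choice of signs for which

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P\big(a_1(t)\text{ is high}\big)\ge\frac34 .$$

Fix these signs. By compactness and the Feller property, the time-averaged laws from each starting point have subsequential limits, and these limits are invariant. One gives mass at least $7/8$ to the closed set $\{a_1\text{ low}\}$. Another, taken along a subsequence realizing the limit superior, gives mass at least $3/4$ to the disjoint closed set $\{a_1\text{ high}\}$. The two laws are distinct. ∎

## Appendix C. Proofs of the results in Section 4

*Proof of Theorem 4.1.* Extend the stationary chain to negative times. Put $G_\phi=\chi\|\Psi_\phi-\Psi_0\|^2$ and

$$\hat R(\phi)=\frac1T\sum_{t=1}^TG_\phi(X_t),\qquad U(\phi)=\frac2T\sum_{t=1}^T\chi(X_t)\big\langle(\Psi_\phi-\Psi_0)(X_t),\xi_t\big\rangle .$$

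Let $\{\phi_j\}$ be a $1/T$-net of $\mathcal G$ with at most $\mathcal N$ elements, and let $\phi_J$ be an element within $1/T$ of $\hat\psi$. Replacing $\hat\psi$ by $\phi_J$ changes the expectations of $R$, $\hat R$ and $U$ by at most $CF/T$.

**Step 1 (Empirical risk).** Up to a term free of $\phi$, the loss $\hat\ell_T(\phi)$ equals $\hat R(\phi)-U(\phi)$. For fixed $\phi$ we have $\mathbb E\hat R(\phi)=R(\phi)$ and $\mathbb EU(\phi)=0$. Hence

$$\mathbb E\hat R(\phi_J)\le\Delta_T+\inf_{\mathcal G}R+\mathbb EU(\phi_J)+CF/T .$$

Let $\theta=1/(4\|Q\|)$. Conditioning successively and using the Gaussian moment generating function gives

$$\mathbb E\exp\big\{\theta T\big(U(\phi_j)-\tfrac12\hat R(\phi_j)\big)\big\}\le1$$

for each $j$. Summing over $j$ and applying Jensen's inequality, we get $\mathbb EU(\phi_J)\le\frac12\mathbb E\hat R(\phi_J)+\log\mathcal N/(\theta T)$. Therefore

$$\mathbb E\hat R(\phi_J)\le2\Big(\Delta_T+\inf_{\mathcal G}R\Big)+CF\frac{\log\mathcal N}T. \tag{C.1}$$

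**Step 2 (Population risk).** The function $g_j=G_{\phi_j}/(4F^2)$ takes values in $[0,1]$. It is a $CT$-Lipschitz function of the two Urysohn operators with kernels $\mathbf 1_{\{|y|>M\}}$ and $(\phi_j-\psi_0)/(2F)$. Since $\alpha=0$, we have $g_j/(CT)\in\mathcal T$. With $a=\lceil2\log T/\log(1/\gamma)\rceil$, Theorem 3.1 gives

$$P^ag_j(x)\ge\pi g_j-C(1+\|x\|)/T. \tag{C.2}$$

For $0\le g\le1$ we have $e^{-g}\le1-g/2$. So the conditional expectation of $e^{-g_j(X_t)}$, given the past up to time $t-a$, is at most $\exp\{-\frac12P^ag_j(X_{t-a})\}$. Thus, for each residue class $I$ modulo $a$ in $\{1,\dots,T\}$,

$$\mathbb E\exp\sum_{t\in I}\big\{\tfrac12P^ag_j(X_{t-a})-g_j(X_t)\big\}\le1 .$$

The expected maximum of this sum over $j$ is therefore at most $\log\mathcal N$. Adding over the residue classes and using (C.2), we obtain

$$\mathbb ER(\phi_J)\le2\,\mathbb E\hat R(\phi_J)+CF^2\frac{a\log\mathcal N}T .$$

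Together with (C.1), this proves the theorem. ∎

*Proof of Corollary 4.2.* If $\chi(x)>0$, then $|\{v:|x(v)|>M\}|<1/T$. For such $x$ and every $\phi\in\mathcal G$,

$$\|\Psi_\phi(x)-\Psi_0(x)\|\le\sup_{D\times D\times[-M,M]}|\phi-\psi_0|+F/T .$$

The result follows from (4.1) and Theorem 4.1 with $\Delta_T=0$. ∎
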